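\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand \be {\begin{equation}}
\newcommand \ee {\end{equation}}
\newcommand \Tr {\mathop{\rm Tr}\nolimits}
\newcommand \dv {\mathop{\rm div}\nolimits}
\newcommand \erf {\mathop{\rm erf}\nolimits}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand \D {{\cal D}}

\begin{document}
\title{How Long Does an Exponentially Weighted Covariance Matrix Remember?\\
A Cutoff for Gaussian Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $N\times N$ covariance matrix measured by an exponentially weighted moving average (EWMA)
with decay time $T$ is usually said to have a memory of $T$ days. We ask how long the matrix
takes to become independent of its own past, when the returns are i.i.d.\ centred Gaussian
vectors with a non-degenerate covariance. We prove that (a) for every $N$ and every $T\ge2$,
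the total variation distance from independence falls from one to zero around the time
$N+T\log\min(N,T)$, within a window of order $T$; (b) when $N$ and $T$ both diverge with
$N/T\to q\in[0,\infty]$, the fall follows an explicit error function profile; (c) the constant
in this profile is set by the Fisher information of the EWMA ensemble, which for $0<q<\infty$
converges, once normalised, to Voiculescu's free Fisher information of the EWMA spectrum.
\end{abstract}

\maketitle

\section{Memory of a moving average: main results}

Consider $N$ assets whose daily return vectors $r_t$ are independent, centred and Gaussian, with
a fixed positive definite covariance matrix $C$. The EWMA estimate of $C$ is the stationary
solution of
\be\label{ewma}
E_t=aE_{t-1}+\epsilon\, r_tr_t^\top,\qquad a=1-\epsilon,\qquad T=1/\epsilon\ge2 .
\ee
These assumptions are in force throughout. The spectrum of $E_t$ at fixed $q=N/T$ was found by
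Pafka, Potters and Kondor \cite{PPK}. Potters, Bouchaud and Laloux \cite{PBL} rederived it from
the recursion, and proposed (\ref{ewma}) as the benchmark against which a real evolution of the
market should be judged. They showed that an isolated top eigenvalue and its eigenvector relax in
about $T$ days (see also \cite{AB}). Likewise, every linear function of $E_t$ has autocorrelation
$a^t$.

How long must one wait for the {\it whole} matrix to be renewed? With a flat window the answer is
trivial, since disjoint windows give independent matrices. An exponential window never discards
anything, and the natural quantity is the total variation distance
\be
\D(t)=\sup_{\cal A}\left|P\big((E_0,E_t)\in{\cal A}\big)-P\big((E_0,E'_t)\in{\cal A}\big)\right|,
\ee
where $E'$ is an independent copy of the process. An observer who must guess whether two matrices
were measured $t$ days apart, or in two independent histories, is right with probability at best
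$(1+\D(t))/2$. Equivalently, $\D(t)$ is the distance to equilibrium of the Markov chain
(\ref{ewma}), averaged over its starting point. It turns out to be governed by one number:
\be
K(t)=\ell\, a^{t-N},\qquad \ell=T(1-a^N).
\ee
Note that $\ell\ge1$, and that $(1-e^{-1})\min(N,T)\le\ell\le\min(N,T)$.

\medskip\noindent{\bf Theorem 1.} {\it There is an absolute constant $c_0$ such that, for all
$N\ge1$, $T\ge2$ and $t\ge0$,}
\be
1-\frac{c_0}{K(t)}\le\D(t)\le c_0K(t).
\ee

The memory is therefore lost at the time $t_*$ where $K=1$:
\be
t_*=N+\frac{\log\ell}{|\log a|}=N+T\log\min(N,T)+O(T).
\ee
The loss takes place in a window of order $T$, which is negligible compared to $t_*$ as soon as
$N\to\infty$. This is a cutoff in the sense of Aldous and Diaconis \cite{AD}. For $N=500$ and
$T=250$, one year of daily data, $t_*$ is about 1840 days, or more than seven years. For $N=500$
and the RiskMetrics value $a=0.94$, $T$ is 17 days and $t_*$ is about 545 days.

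The shape of the cutoff can also be computed. For $0<q\le\infty$ put $\alpha=e^{-q}$, and define
$\theta(x)\in(0,\pi)$ by
\be\label{theta}
\frac{\theta}{\sin\theta}\,e^{-\theta\cot\theta}=x\,e^{-\alpha x}.
\ee
The left side increases from $1/e$ to infinity, and we set $\theta(x)=0$ when the right side is
at most $1/e$. Let
\be\label{kappa}
\kappa(q)^2=\frac1{3\pi(1-\alpha)^2}\int_0^\infty\frac{\theta(x)^3}{x^3}\,dx,\qquad
\kappa(0)^2=\frac12 .
\ee

\medskip\noindent{\bf Theorem 2.} {\it If $N\to\infty$, $T\to\infty$ and $N/T\to q\in[0,\infty]$,
then}
\be
\sup_{t\ge0}\left|\D(t)-\erf\left(\frac{\kappa(q)K(t)}{\sqrt8}\right)\right|\longrightarrow0 .
\ee

At the two ends, $\kappa(0)\approx0.71$ and $\kappa(\infty)\approx0.65$; an integration by parts
gives $\kappa(\infty)^2=(2\pi)^{-1}\int_0^\pi\sin^2\theta\,e^{2\theta\cot\theta}d\theta$. The cube
in (\ref{kappa}) is explained by our third result.

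\medskip\noindent{\bf Theorem 3.} {\it Let $C=\mathbf 1$, let $p$ be the density of $E_t$ on the
space of symmetric matrices, and let $J=\int p\,\Tr(\nabla\log p)^2$ be its Fisher information.
In the limit of Theorem 2,
\be\label{Jlim}
\frac{J}{T\ell^2a^{-2N}}\longrightarrow\kappa(q)^2 .
\ee
For $0<q<\infty$ this says that $J/N^3\to\frac{\pi^2}{3}\int\varrho^3$, where $\varrho$ is the
limiting eigenvalue density of $E_t$.}\medskip

Up to normalisation, $\int\varrho^3$ is the free Fisher information of Voiculescu \cite{Voi}.

We have not found $\D(t)$ studied before. For the related BEKK--GARCH recursions, Boussama, Fuchs
and Stelzer \cite{BFS} prove geometric decay of the same mixing coefficient in fixed dimension,
without tracking the dependence on $N$. In high dimension, cutoff is known for the
Dyson--Ornstein--Uhlenbeck process \cite{BCL}, and has been studied for its Laguerre and Jacobi
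analogues \cite{CA}. These are reversible diffusions whose equilibrium is a classical ensemble.
The chain (\ref{ewma}) is not reversible and moves by jumps of rank one. Nor can one count on a
Gaussian approximation: even a flat Wishart matrix is close to a Gaussian one in total variation
only for $T\gg N^3$ (see \cite{BG}, where Fisher information is also the main tool, and
\cite{RR}). Convergence of classical to free Fisher information is known for matrix models with a
convex potential \cite{Jekel}. Here the potential is a spherical integral, and the convexity that
we exploit has the opposite sign. It forces one part of $\nabla\log p$ to be monotone along the
spectrum, so that no information on the local scale is needed.

\section{Weighted Wishart matrices and their score}

The map $E\mapsto C^{-1/2}EC^{-1/2}$ does not change $\D$, so we set $C=\mathbf 1$. Brackets
denote averages. Symmetric matrices carry the norm $\|A\|^2=\Tr A^2$, which also defines gradients
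and divergences. The sign $\lesssim$ hides an absolute constant. We often use $a^{-T}\le4$, and
write
\be
Q(A)=(\Tr A)^2+\|A\|^2 .
\ee
With $\xi_k=r_{t-k}$, the recursion gives
\be
E_t=F_t+a^tE_0,\qquad F_n=\epsilon\sum_{k=0}^{n-1}a^k\xi_k\xi_k^\top,
\ee
where $F_t$ is independent of $E_0$, and $F_\infty$ has the stationary law. Let $p_n$ be the
density of $F_n$, let $S_n=-\nabla\log p_n(F_n)$ be its score, and let $J_n=\av{\|S_n\|^2}$. When
an independent matrix is added, the new score is a conditional average of the old one. Hence $J_n$
is non-increasing in $n$, up to and including $J_\infty=J$.

Take $n=N+m$ finite, with $m\ge10$. Let $X$ be the $N\times n$ matrix with columns $\xi_k$, and
$B={\rm diag}(Ta^{-k})_{0\le k<n}$. Write $XB^{-1/2}=F^{1/2}V^\top$, where $F=F_n$ and $V$ has
orthonormal columns. In these variables Lebesgue measure is proportional to
$(\det F)^{(m-1)/2}dF\,dV$, with $dV$ the invariant measure \cite{Muir}. On the positive cone one
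thus has
\be
p_n(F)\propto(\det F)^{(m-1)/2}I(F),\qquad I(F)=\int e^{-\frac12\Tr FV^\top BV}dV,
\ee
and consequently
\be\label{score}
2S_n=b(F)-(m-1)F^{-1},\qquad
b(F)=-2\nabla\log I=\av{V^\top BV\,|\,F}=\av{F^{-1/2}XX^\top F^{-1/2}\,|\,F}.
\ee

The function $\log I$ is convex, because $I$ is a Laplace transform, and it is invariant under
rotations. Invariance under the reflection of any eigenvector of $F$ shows that $b$ is diagonal in
the eigenbasis of $F$. Call $b_i$ the entry that corresponds to the eigenvalue $\lambda_i$.
Convexity gives $\Tr[(b(F)-b(F'))(F-F')]\le0$. Taking for $F'$ the matrix $F$ with $\lambda_i$ and
$\lambda_j$ exchanged, as in the classical theory of symmetric convex functions, we obtain the
first of the following relations:
\be\label{mono}
(b_i-b_j)(\lambda_i-\lambda_j)\le0,\qquad 0\le b_i\le Ta^{-n},\qquad
\|b\|^2\le\Tr B^2\le T^3a^{-2n}.
\ee
The other two hold because $V^\top BV$ is a compression of $B$.

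Extended by zero, $p_n$ is twice continuously differentiable and $p_nF^{-1}$ is continuously
differentiable, with exponential decay. We may therefore integrate by parts, in the form
$\av{\Tr S_n\Phi(F)}=\av{\dv\Phi}$, when $\Phi$ is $b$, an affine map, or a resolvent. In the last
case,
\be\label{ibp}
\av{\Tr S_n(F+\eta)^{-1}}=-\tfrac12\av{Q\big((F+\eta)^{-1}\big)},\qquad\eta\ge0 .
\ee
For affine maps and for $\eta>0$ this extends to $n=\infty$, by conditioning on all but finitely
many terms. Equations (\ref{score}) and (\ref{ibp}) give
$4J_n=2\av{\Tr S_nb}+(m-1)\av{Q(F^{-1})}$. We use this in two ways. Substituting (\ref{score})
once more,
\be\label{Jid}
4J_n=\av{\|b\|^2}-(m-1)\av{\Tr bF^{-1}}+(m-1)\av{Q(F^{-1})}.
\ee
On the other hand $\av{\Tr S_nb}=\av{\dv b}\le0$ by convexity, so that
\be\label{Jup}
4J_n\le(m-1)\av{Q(F^{-1})}.
\ee

Now let $n_0=N+\lceil T\rceil+9$. We claim that, for $n_0\le n\le\infty$,
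\be\label{est}
\av{(\Tr F_n^{-1})^4}^{1/4}\lesssim\ell a^{-N},\qquad J_n\lesssim T\ell^2a^{-2N},\qquad
\av{\Tr F_n^{-2}}\lesssim Ta^{-2N}.
\ee
All three quantities decrease with $n$, so we take $n=n_0$, for which $T\le m\le6T$. The vector
$\psi=X^\top(XX^\top)^{-1}e_1$ satisfies $X\psi=e_1$. By Cauchy--Schwarz,
$w_1^2\le(w^\top Fw)(\psi^\top B\psi)$ for every vector $w$, whence
$(F^{-1})_{11}\le\psi^\top B\psi$. The law of $\psi$ is rotation invariant in $\mathbb R^n$, and
$|\psi|^{-2}$ is a $\chi^2$ variable with $m+1$ degrees of freedom. Thus
$\av{\psi_k^8}^{1/4}\lesssim1/(nm)$. Since $\Tr B\le T^2a^{-n}$, the triangle inequality bounds
the first quantity in (\ref{est}) by a constant times $NTa^{-N}/n\le\min(N,T)\,a^{-N}$. The second
bound then follows from (\ref{Jup}). The third follows from $(m-1)F^{-1}=b-2S_n$ and
(\ref{mono}).

We finally need the fluctuations of the old matrix, $\Delta=E_0-\mathbf 1$. Let $d_k=\epsilon a^k$
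and $v=\sum_kd_k^2=\epsilon/(2-\epsilon)$. For a fixed symmetric $A\ne0$, the variable
$\Tr A\Delta$ is a linear combination of independent centred $\chi^2_1$ variables, with
coefficients at most $\epsilon\|A\|$ in absolute value. Therefore
\be\label{lin}
\av{(\Tr A\Delta)^2}=2v\|A\|^2,
\ee
and by Lyapunov's theorem $\Tr A\Delta/(\sqrt{2v}\,\|A\|)$ becomes standard Gaussian as
$\epsilon\to0$, uniformly in $N$ and $A$. For $A\ge0$ and $\Gamma=A^{1/2}\Delta A^{1/2}$ one has
\be\label{quad}
\av{\|\Gamma\|^2}=vQ(A),\qquad
{\rm Var}\,\|\Gamma\|^2\lesssim v^2\left[\epsilon(\Tr A)^4+\|A\|^4\right].
\ee
Indeed $\Gamma=\sum_kd_k\zeta_k$, where the $\zeta_k$ are independent copies of
$A^{1/2}(\xi\xi^\top-\mathbf 1)A^{1/2}$. They satisfy $\av{\|\zeta_0\|^2}=Q(A)$,
$\av{\|\zeta_0\|^4}\lesssim(\Tr A)^4$ and $\av{(\Tr\zeta_0\zeta_1)^2}=2Q(A^2)\le4\|A\|^4$. The
variance equals
$\sum_kd_k^4\,{\rm Var}\|\zeta_0\|^2+2\sum_{k\ne l}d_k^2d_l^2\av{(\Tr\zeta_0\zeta_1)^2}$, and
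$\sum_kd_k^4\le2\epsilon v^2$. The same formulas hold for $F_n-\av{F_n}$, with $v$ replaced by
$v(1-a^{2n})$ in the averages.

\section{The memory time}

We now prove Theorem 1, starting with the upper bound. For $t<n_0$ one has $K\ge4^{-6}$, and there
is nothing to prove. For $t\ge n_0$, shifting $F_t$ by a fixed matrix $A$ moves its law by at most
$\frac12\av{|\Tr AS_t|}$ in total variation. An independent pair is obtained by replacing
$F_t+a^tE_0$ with $F_t+a^tE_0'$. Conditioning on $E_0$ and $E_0'$, and using (\ref{lin}) and
(\ref{est}), we find
\be
\D(t)\le\tfrac12a^t\av{|\Tr(E_0-E_0')S_t|}\le a^t\sqrt{vJ_t}\lesssim K .
\ee

For the lower bound we must exhibit a test. If $t<N$, then $E_t-a^tE_0$ is singular, an event of
probability zero for an independent pair, and $\D(t)=1$. We may thus assume $t\ge N$ and $K\ge1$,
so that $1\le K\le\min(N,T)$. Write
\be
E_t=M_0+a^t\Delta,\qquad M_0=F_t+a^t\mathbf 1=\av{E_t\,|\,F_t}.
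\ee

When $N\le T$, a linear test is enough:
\be
Y=\Tr\Delta(E_t-\mathbf 1)=\Tr\Delta(M_0-\mathbf 1)+a^t\|\Delta\|^2 .
\ee
The first term on the right has second moment at most $4v^2N^2$, and so does the statistic $Y$
computed on an independent pair. By (\ref{quad}), $\|\Delta\|^2\ge vN^2/2$ except with probability
$\lesssim\epsilon+N^{-2}\lesssim1/K$. Since $Na^t\ge K/4$, Chebyshev's inequality shows that the
test $Y>a^tvN^2/4$ has both error probabilities $\lesssim1/K$.

When $N>T$, one has to look at the small eigenvalues of $E_t$. We take $Y=\Tr\Delta E_t^{-1}$, and
put $G=M_0^{-1}$ and $\Gamma=G^{1/2}\Delta G^{1/2}$. The matrix
$\mathbf 1+a^t\Gamma=G^{1/2}E_tG^{1/2}$ is positive, so that
\be\label{inv}
Y=\Tr\Gamma-a^t\Tr\Gamma^2(\mathbf 1+a^t\Gamma)^{-1}
\le\Tr\Gamma-\tfrac12\min\left(a^t\|\Gamma\|^2,\|\Gamma\|\right).
\ee
By Jensen's inequality and (\ref{est}), $\av{\|G\|^2}\le\av{\Tr E_t^{-2}}\lesssim Ta^{-2N}$. Hence
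$\Tr\Gamma$, and also $Y$ computed on an independent pair, have second moments $\lesssim a^{-2N}$.

It remains to bound $\|\Gamma\|$ from below. Let $j=\lfloor T\rfloor$, and let $\Pi$ be the
projector, of rank $j$, on the orthogonal complement of $\xi_0,\dots,\xi_{N-j-1}$. The variable
$\Tr\Pi M_0$ has mean $ja^{N-j}$ and relative variance at most $2v/j$. Except with probability
$\lesssim1/T$, it is below twice its mean, and then
\be
\Tr G\ge\Tr\Pi G\ge\frac{j^2}{\Tr\Pi M_0}\ge\frac{Ta^{-N}}{16}.
\ee
Given $F_t$, (\ref{quad}) shows that $\|\Gamma\|^2\ge v(\Tr G)^2/2$ fails with probability
$\lesssim\epsilon+\|G\|^2/(\Tr G)^2$. On the previous event, this averages to $\lesssim1/T$. So,
except with probability $\lesssim1/T\le1/K$, one has $\|\Gamma\|^2\gtrsim Ta^{-2N}$, and the term
subtracted on the right of (\ref{inv}) is at least $c\sqrt K\,a^{-N}$, with $c>0$ absolute. The
test $Y<-\frac12c\sqrt K\,a^{-N}$ has both error probabilities $\lesssim1/K$. This proves
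Theorem 1.

\section{The bottom of the EWMA spectrum}

The last test lives on eigenvalues of order $a^N$. We need the spectrum on that scale, including
the case $q=\infty$, where these eigenvalues are a vanishing fraction of the total. In this section
\be
T\to\infty,\qquad N/T\to q\in(0,\infty],\qquad (n-N)/T\to L\in[2,\infty],\qquad
\alpha=e^{-q},\quad\gamma=e^{-L}.
\ee
Let $x_i=a^{-N}\lambda_i$ be the rescaled eigenvalues of $F_n$, and put
\be
\nu_n=\epsilon\sum_i\delta_{x_i},\qquad G=(a^{-N}F_n+\eta)^{-1},\qquad u=\epsilon\Tr G,
\ee
with $\eta>0$ fixed. By (\ref{est}), $\av{u^4}$ is bounded, even at $\eta=0$.

We follow the usual leave-one-out method \cite{SB}. Let $c_k=a^{k-N}$, let $G_k$ be $G$ with the
$k$th term removed, and let $y_k=\epsilon\,\xi_k^\top G_k\xi_k$. The Sherman--Morrison formula
gives $\epsilon\,\xi_k^\top G\xi_k=y_k/(1+c_ky_k)$. Together with
$\Tr(Ga^{-N}F_n)=N-\eta\Tr G$, this yields
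\be\label{loo}
\eta u=\epsilon\sum_{k<N}\frac1{1+c_ky_k}-\epsilon\sum_{N\le k<n}\frac{c_ky_k}{1+c_ky_k},\qquad
\epsilon^2\Tr GXX^\top=\epsilon\sum_{k<n}\frac{y_k}{1+c_ky_k}.
\ee
The second identity will only be used for $L<\infty$. Since $0\le\Tr G_k-\Tr G\le1/\eta$ and
$\|G_k\|^2\le\Tr G_k/\eta$, one has $\av{(y_k-u)^2}=O(\epsilon)$ uniformly in $k$.

The averages $\av{1/y_k}$ are also uniformly bounded. To see this, let $j=\lfloor\min(N,T)\rfloor$.
Choose, as a function of the vectors $\xi_i$ with $i<N-j$ and $i\ne k$, a $j$-dimensional subspace
orthogonal to them, and let $w$ be the projection of $\xi_k$ on it. Cauchy--Schwarz gives
$1/y_k\le T\,w^\top G_k^{-1}w/|w|^4$, whose average is at most $T(\eta+a^{-j})/(j-2)$. In
particular both $u$ and $1/u$ are tight.

It follows that the terms with $|k-N|>RT$ contribute $O(e^{-R})$ on average to the sums in
(\ref{loo}). In the other terms we replace $y_k$ by $u$, and obtain Riemann sums in $s=(k-N)/T$.
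Letting $R$ grow, we find, with errors that vanish in probability,
\be
\eta u=\int_{-q}^0\frac{ds}{1+e^{-s}u}-\int_0^L\frac{e^{-s}u\,ds}{1+e^{-s}u}+o(1)
=-\log\frac{\alpha+u}{1+\gamma u}+o(1).
\ee
The function $\eta u+\log[(\alpha+u)/(1+\gamma u)]$ increases strictly with $u>0$ and has one zero,
which we call $g(-\eta)$. Hence, in probability and in mean square,
\be\label{ulim}
\epsilon\Tr G\to g(-\eta).
\ee
This remains true at $\eta=0$, with $g(0)=(1-\alpha)/(1-\gamma)$. Indeed, setting $\eta$ to zero
changes $u$ by at most $\eta\epsilon\sum_ix_i^{-2}$, whose average is $\lesssim\eta$ by
(\ref{est}). For $L<\infty$, the second identity in (\ref{loo}) gives in the same way
\be\label{xlim}
\epsilon^2\Tr GXX^\top\to g(-\eta)\left[L+\eta g(-\eta)\right].
\ee
The left side is at most $\epsilon\sum_{k<n}c_k^{-1}\le a^{N-n}$, so this limit also holds in mean.

As a limit of Stieltjes transforms which vanishes for $\eta\to\infty$, $g$ has the form
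$g(z)=\int\nu(dx)/(x-z)$, where $\nu$ is the vague limit in probability of $\nu_n$. By analytic
continuation,
\be\label{geq}
zg(z)=\log\big(\alpha+g(z)\big)-\log\big(1+\gamma g(z)\big),\qquad z\notin[0,\infty),
\ee
with principal logarithms. For $L=\infty$ and $q<\infty$, the substitution $z=e^q\lambda$,
$g=-\alpha q{\cal G}$ recovers the equation $\lambda q{\cal G}=q-\log(1-q{\cal G})$ of
\cite{PPK,PBL}.

In the upper half plane, $\pi^{-1}\Im(zg)$ is the Poisson integral of $x\,\nu(dx)$, and it is less
than one by (\ref{geq}). Moreover, the implicit function theorem continues $g$ analytically to a
disc around $z=0$, with real values on the real axis, uniformly for $0\le\gamma\le e^{-2}$. So $\nu$
has a density $\rho_L$ with
\be\label{dom}
0\le\rho_L(x)\le x^{-1}\mathbf 1_{x\ge x_0},
\ee
where $x_0>0$ depends only on $q$. We claim that
\be\label{rho}
\rho_\infty(x)=\frac{\theta(x)}{\pi x},\qquad
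\limsup_{L\to\infty}\int\rho_L^3\le\int\rho_\infty^3 .
\ee
For almost every $x$, the boundary value $g=g(x+i0)$ is finite and obeys
\be\label{bdry}
(1+\gamma g)e^{xg}=\alpha+g,\qquad \Im(xg)=\pi x\rho_L(x)\in[0,\pi].
\ee
When $\gamma=0$, the number $w=x(\alpha+g)$ solves $we^{-w}=xe^{-\alpha x}$. If $w$ is real, the
right side is at most $1/e$. Otherwise $\arg w=\Im w$, and $\Im w$ solves (\ref{theta}). Every
solution of (\ref{bdry}) with $\gamma=0$ thus has $\Im(xg)=\theta(x)$, which is the first claim.
Next let $\gamma\to0$ along a sequence on which $\Im g\ge\delta>0$. Both $|\alpha+g|$ and
$|1+\gamma g|$ lie between $\delta/(1+|g|)$ and $1+|g|$. Hence
$x|\Re g|\le\log[(1+|g|)^2/\delta]$, and $g$ stays bounded. Its limit points solve (\ref{bdry})
with $\gamma=0$. So $\limsup\rho_L\le\rho_\infty$ almost everywhere along any sequence
$L\to\infty$, and the second claim follows from (\ref{dom}) and Fatou's lemma.

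Finally, write $\rho=\rho_L$ and $g(x+i0)=-H(x)+i\pi\rho(x)$, where
$H(x)={\rm p.v.}\int\rho(y)\,dy/(x-y)$ is the Hilbert transform. Three standard identities hold:
\be\label{hilb}
\int H\rho=0,\qquad\int H^2\rho=\frac{\pi^2}3\int\rho^3,\qquad
\int\frac{H\rho}{x+\eta}=-\frac12g(-\eta)^2\quad(\eta\ge0).
\ee
By (\ref{dom}), $g^2$ and $g^3$ belong to the Hardy space $H^1$, so their integrals along the real
line vanish. The first two identities are the imaginary parts of these statements. The third
follows by symmetrising the double integral.

\section{From classical to free Fisher information}

We first take $q>0$ and $2\le L<\infty$, and show that
\be\label{JL}
\limsup\ \epsilon^3a^{2N}J_n\le\int H^2\rho_L .
\ee
The difficulty is that $J_n$ is quadratic in the score. The previous section only controls averages
over many eigenvalues, and would miss oscillations from one eigenvalue to the next. Such
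oscillations are excluded by (\ref{mono}). It allows us to write
$\epsilon a^Nb_i=\beta_n(x_i)$, where $\beta_n$ is a random {\it non-increasing} function on
$[0,\infty)$, with values in $[0,a^{-m}]$, and $a^{-m}\to e^L$.

By (\ref{score}), the conditional average of (\ref{xlim}) given $F_n$ reads
\be\label{weak}
\int\beta_n(x)\frac{x}{x+\eta}\,d\nu_n\to g(-\eta)\left[L+\eta g(-\eta)\right]
=\int\beta(x)\frac{x}{x+\eta}\,\rho\,dx,\qquad\beta(x)=\frac Lx+2H(x).
\ee
The convergence is in probability, and the equality comes from (\ref{hilb}). Put all the matrices
on one probability space. From any subsequence, extract one along which (\ref{ulim}) and
(\ref{weak}) hold almost surely for all rational $\eta>0$, and fix such an outcome. Then
$\nu_n\to\rho\,dx$ vaguely. No weight escapes to infinity, because
\be\label{tail}
\limsup\int_{x>R}\beta_n\,d\nu_n\le2g(-R)\left[L+Rg(-R)\right]
\ee
for rational $R$, and $g(-R)=O(R^{-1}\log R)$ by (\ref{dom}).

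By Helly's theorem, every further subsequence contains one along which $\beta_n$ converges to a
monotone function $\beta^*$. At each continuity point $x$ of $\beta^*$, one has
$\beta_n(x_n)\to\beta^*(x)$ whenever $x_n\to x$, and the other points are negligible for
$\rho\,dx$. Thus $\beta_n\nu_n\to\beta^*\rho\,dx$ and $\beta_n^2\nu_n\to\beta^{*2}\rho\,dx$
vaguely. By (\ref{tail}) we can pass to the limit in (\ref{weak}), and uniqueness of Stieltjes
transforms gives $\beta^*=\beta$ almost everywhere for $\rho\,dx$. Since this limit does not depend
on the last extraction,
\be\label{strong}
\int\beta_n^2\,d\nu_n\to\int\beta^2\rho,\qquad
\liminf\int\frac{\beta_n}x\,d\nu_n\ge\int\frac{\beta\rho}x .
\ee
In the present units, the identity (\ref{Jid}) is
\be
4\epsilon^3a^{2N}J_n=\av{\int\beta_n^2\,d\nu_n}
+\epsilon(m-1)\av{-\int\frac{\beta_n}x\,d\nu_n+\Big(\int\frac{d\nu_n}x\Big)^2
+\epsilon\int\frac{d\nu_n}{x^2}}.
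\ee
The first integral is at most $a^{-2m}$ by (\ref{mono}), so its average converges. We treat the
second with (\ref{strong}) and Fatou's lemma, and the third with (\ref{ulim}) at $\eta=0$. The
fourth term is $O(\epsilon)$ by (\ref{est}). The upper limit is therefore at most
\be
\int\beta\Big(\beta-\frac Lx\Big)\rho+Lg(0)^2
=4\int H^2\rho+2L\int\frac{H\rho}x+Lg(0)^2=4\int H^2\rho,
\ee
which proves (\ref{JL}).

Now let $(n-N)/T\to\infty$, with $n=\infty$ allowed. From here on $\rho$, $H$ and $g$ refer to
$L=\infty$. Since $J_n$ decreases with $n$, (\ref{JL}), (\ref{hilb}) and (\ref{rho}) give
\be\label{Jsup}
\limsup\ \epsilon^3a^{2N}J_n\le\frac{\pi^2}3\int\rho^3=\int H^2\rho=(1-\alpha)^2\kappa(q)^2 .
\ee
For the converse, let $\varphi$ be a finite linear combination of the functions $1/(x+\eta)$ with
$\eta>0$, and set
\be\label{hdef}
h(M)=Ta^{-N}\varphi(a^{-N}M),\qquad M_0=F_n+a^n\mathbf 1 .
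\ee
In the variable $x$, the shift from $F_n$ to $M_0$ is $a^{n-N}\to0$, and it does not affect
(\ref{ulim}). Equations (\ref{ibp}), (\ref{ulim}) and (\ref{hilb}) then give
$\epsilon^3a^{2N}\av{\Tr S_nh(M_0)}\to\int H\varphi\rho$. Since $\varphi^2=O((1+x)^{-2})$, the
convergence of $\nu_n$ gives
\be\label{hnorm}
\epsilon^3a^{2N}\|h(M_0)\|^2\to\int\varphi^2\rho
\ee
in probability and in mean. Therefore
\be\label{pyth}
0\le\epsilon^3a^{2N}\av{\|S_n-h(M_0)\|^2}
=\epsilon^3a^{2N}J_n-\int H^2\rho+\int(H-\varphi)^2\rho+o(1).
\ee
The functions $\varphi$ are dense in $L^2(\rho)$, again by uniqueness of Stieltjes transforms. So
(\ref{Jsup}) is in fact a limit, with equality. As $\ell/T\to1-\alpha$, this is (\ref{Jlim}). For
finite $q$, the form given in Theorem 3 follows from $\rho(x)=q\alpha\,\varrho(\alpha x)$.

There remains the case $q=0$, still with $(n-N)/T\to\infty$. We cut the past into blocks of length
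$k=\lceil\delta T\rceil$, for which $m=k-N\sim\delta T$. One has $F_k\ge\epsilon a^kW$, where
$W=XX^\top$ is a flat Wishart matrix. The inverse Wishart moments \cite{vR} give
\be
\av{(\Tr W^{-1})^2}\le\frac{N^2}{(m-1)(m-3)},\qquad
\av{\Tr W^{-2}}=\frac{N(k-1)}{m(m-1)(m-3)} .
\ee
Hence (\ref{Jup}) yields $J_k\le(1+o(1))TN^2e^{2\delta}/(4\delta)$. For any fixed $j$, $F_n$ is
eventually the sum of independent copies of $a^{ik}F_k$, $0\le i<j$, and of an independent
remainder. The Blachman--Stam inequality \cite{Stam} states that $1/J$ is superadditive for sums of
independent random vectors. Letting $j\to\infty$, we get
\be
\liminf\frac{TN^2}{J_n}\ge\frac{4\delta e^{-2\delta}}{1-e^{-2\delta}},
\ee
and the right side tends to 2 as $\delta\to0$. Conversely, with $h(M)=(M-\mathbf 1)/(2v)$,
integration by parts and (\ref{quad}) give
\be\label{pyth0}
0\le\av{\|S_n-h(M_0)\|^2}=J_n-(1+o(1))\,TN^2/2 .
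\ee
Thus $J_n\sim TN^2/2$. Since $\ell\sim N$ and $a^N\to1$, this completes the proof of Theorem 3.

\section{Shape of the cutoff}

To prove Theorem 2, it is enough to consider sequences of times along which $K(t)$ has a limit
$K_0$ in $[0,\infty]$. Theorem 1 settles $K_0=0$ and $K_0=\infty$, so let $0<K_0<\infty$ and
$\sigma=\kappa(q)K_0$. Then $\omega=a^{t-N}=K/\ell\to0$, and the previous section applies with
$n=t$. We switch on the old matrix gradually:
\be
M_s=F_t+a^t(\mathbf 1+s\Delta),\qquad0\le s\le1 .
\ee
Here $M_0$ is independent of $\Delta$, while $M_1=E_t$. We claim that the maps $h$ can be chosen so
that the statistic $Y(\Delta,M)=a^t\Tr\Delta h(M)$ has three properties:
\begin{align}
&2va^{2t}\av{\|S_t-h(M_0)\|^2}\to0,\label{P1}\\
&2va^{2t}\|h(M_0)\|^2\to\sigma^2\quad\mbox{in probability},\label{P2}\\
&\sup_{0\le s\le1}\av{\left|Y(\Delta,M_s)-Y(\Delta,M_0)-s\sigma^2\right|}\to0.\label{P3}
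\end{align}

For $q=0$, take $h(M)=(M-\mathbf 1)/(2v)$, and note that $Na^t\to K_0$. Then (\ref{P1}) is
(\ref{pyth0}). By (\ref{quad}), both $\|M_0-\mathbf 1\|^2/(vN^2)$ and $\|\Delta\|^2/(vN^2)$ tend to
one in mean square, which gives (\ref{P2}) and (\ref{P3}).

For $q>0$, take $h$ as in (\ref{hdef}). One has $T\omega\to\mu=K_0/(1-\alpha)$, so that
$2va^{2t}\sim\mu^2\epsilon^3a^{2N}$ and $\sigma^2=\mu^2\int H^2\rho$. For fixed $\varphi$,
(\ref{pyth}) and (\ref{hnorm}) show that the left sides of (\ref{P1}) and (\ref{P2}) tend to
$\mu^2\int(H-\varphi)^2\rho$ and $\mu^2\int\varphi^2\rho$. For the third property, consider first
$\varphi=1/(x+\eta)$. With $G=(a^{-N}M_0+\eta)^{-1}$ and $\Gamma=G^{1/2}\Delta G^{1/2}$, one has
exactly
\be\label{incr}
Y(\Delta,M_s)-Y(\Delta,M_0)=-s\,T\omega^2\Tr\Gamma^2(\mathbf 1+s\omega\Gamma)^{-1}.
\ee
By (\ref{quad}), (\ref{ulim}) and $\|G\|^2\le\Tr G/\eta$, the variable $\epsilon\|\Gamma\|^2$ has a
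bounded second moment and tends to $g(-\eta)^2/2$ in probability, hence in mean. Since
$\Delta\ge-\mathbf 1$, we have $\Gamma\ge-\mathbf 1/\eta$, and eventually
$\mathbf 1+s\omega\Gamma\ge\mathbf 1/2$. Dropping the last factor in (\ref{incr}) therefore costs at
most $2T\omega^3\|\Gamma\|^3$, whose average is $O(\sqrt\epsilon)$. By (\ref{hilb}), the increment
(\ref{incr}) tends to $s\mu^2\int H\varphi\rho$, in mean and uniformly in $s$. By linearity the same
holds for every $\varphi$. It now suffices to let $\varphi$ approach $H$ in $L^2(\rho)$ slowly
enough along the sequence, and the three properties follow.

We can now establish local asymptotic normality, in the sense of Le Cam \cite{LeCam}. Set $h=0$
outside the positive cone. With respect to the law of $\Delta$ times Lebesgue measure, the pair
$(\Delta,M_s)$ has density $f_s=p_t(M-a^t\mathbf 1-sa^t\Delta)$. It satisfies
\be\label{ode}
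\partial_s\left(f_s\,e^{-sY+s^2\sigma^2/2}\right)
=\left(a^t\Tr\Delta S_t-Y+s\sigma^2\right)f_s\,e^{-sY+s^2\sigma^2/2}.
\ee
Under $f_s$, the first factor on the right equals
\be
a^t\Tr\Delta\big(S_t-h(M_0)\big)-\left[Y(\Delta,M_s)-Y(\Delta,M_0)-s\sigma^2\right].
\ee
It tends to zero in mean, uniformly in $s$, by (\ref{lin}), (\ref{P1}) and (\ref{P3}). Integrating
(\ref{ode}) over $s$ and over the set $|Y|\le R$, on which the exponentials are bounded, gives
\be\label{lan}
\int_{|Y|\le R}\left|f_1-e^{Y-\sigma^2/2}f_0\right|\to0\qquad\mbox{for every fixed }R.
\ee

Under $f_0$ and given $M$, the variable $Y$ is asymptotically Gaussian with mean zero and variance
$\sigma^2$, by (\ref{P2}) and the central limit theorem stated after (\ref{lin}). Put
$U=e^{Y-\sigma^2/2}\mathbf 1_{|Y|\le R}$. Its conditional average given $M$ is bounded and tends in
probability to a constant $1-\delta_R$, with $\delta_R\to0$ as $R\to\infty$. Since $f_1$ has total
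mass one, (\ref{lan}) gives $\int|f_1-Uf_0|\to\delta_R$.

This has two consequences. First, integrating out $\Delta$, the laws of $M_1$ and $M_0$ differ by at
most $2\delta_R+o(1)$ in $L^1$, for every $R$. So $f_0$ is within $o(1)$ of the law of an
independent pair. Second, letting $R\to\infty$ and writing $Z$ for a standard Gaussian variable,
\be
\D(t)=\frac12\int|f_1-f_0|+o(1)\longrightarrow
\frac12\av{\left|e^{\sigma Z-\sigma^2/2}-1\right|}=\erf\left(\frac\sigma{\sqrt8}\right).
\ee
This proves Theorem 2, and shows that the test $Y>\sigma^2/2$ is asymptotically optimal.

The optimal test treats the two dates differently. The old matrix enters linearly, and the new one
through a regularised Hilbert transform of its spectral density. For $q=\infty$, most of the signal
is already seen by the inverse matrix, which is the object used in Markowitz optimisation. Indeed,
the limits above show that the statistic built on a fixed $\varphi$ is displaced by
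$\mu|\int H\varphi\rho|/(\int\varphi^2\rho)^{1/2}$ standard deviations. For $q=\infty$ one has
$g(0)=g'(0)=1$, so that for $\varphi=1/(x+\eta)$ this displacement tends to $K_0/2$ as $\eta\to0$.
The optimum is about $0.65\,K_0$.

The memory time is also tied to the underestimation of risk discussed in \cite{PBL}. By rotation
invariance, the ratio $R^2_{\rm true}/R^2_{\rm in}$ of the true minimal variance of a portfolio to
its in-sample value has average $\av{\Tr E_t^{-1}}/N$. For $q>0$, (\ref{ulim}) at $\eta=0$ gives
$\av{\Tr E_t^{-1}}\sim\ell a^{-N}$, and hence
\be
t_*=T\log\left(N\av{R^2_{\rm true}/R^2_{\rm in}}\right)+o(T).
\ee

Our arguments rely on the Gaussian law of the returns, and we do not know how far the profile
extends to fat tailed ones. We have also not identified the profile when $T$ stays bounded and
$N\to\infty$, a regime in which Theorem 1 locates the cutoff at $N+O(1)$.

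\end{document}
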